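\documentclass[10pt]{scrartcl}

\usepackage{amsmath, amssymb, amsthm, mathtools, fullpage}
\usepackage[neverdecrease]{paralist}
\usepackage[round]{natbib}
\usepackage[colorlinks, linkcolor=black, urlcolor=blue, citecolor=black]{hyperref}

\newcommand*{\ppara}[1]{\noindent\textbf{\textsf{#1}}\,\,}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\dhh}{d_{\textup{H}}}
\newcommand*{\dtv}{d_{\textup{TV}}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\ri}{\mathrm{i}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\EE}{\mathbb{E}}
\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\UU}{\mathcal{U}}
\newcommand*{\XX}{\mathcal{X}}
\newcommand*{\FF}{\mathcal{F}}
\newcommand*{\HH}{\mathcal{H}}
\newcommand*{\BB}{\mathcal{B}}
\newcommand*{\Normal}{\mathcal{N}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\Id}{\mathrm{Id}}
\newcommand*{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\capped}{cap}
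\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Randomised misfits of optimal dimension in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\ppara{Abstract:}
A randomised misfit replaces the $J$ observations of a Bayesian inverse problem by $N$ random linear combinations.
We show that the number of combinations needed to preserve the posterior is, in the worst case, the square of the mutual information $I$ between the unknown and the data.
For Gaussian noise, any prior and any measurable forward model, we construct in one pass over the data a problem with $N+1$ synthetic observations whose posterior has expected total variation error at most $C(1+I)/\sqrt{N}$, where $C$ is an absolute constant.
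The bound holds at all stopping times and under adaptive experimental design.
For smooth non-Gaussian observation models, a second construction gives a bound of the same order for the squared Hellinger error.
For $I \geq 1$, no linear compression improves on either rate.
We also show that the usual Gaussian randomised misfit always converges, which answers a question of Lie, Sullivan and Teckentrup, but that it typically requires $N$ to be at least of order $J$.

\smallskip

\ppara{Keywords:} Bayesian inverse problem, randomised misfit, data compression, mutual information, sequential inference, random projection.

\smallskip

\ppara{2020 Mathematics Subject Classification:} 62F15, 62B10, 65J22, 68W20, 68W27.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The data in an inverse problem are often far more numerous than they are informative.
Because forward models tend to be smoothing, millions of measurements may determine only a few features of the unknown.
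It is then natural to replace the data, together with the corresponding outputs of the forward model, by a small number of linear combinations.
In a Bayesian inverse problem (BIP) such a compression has to preserve the whole posterior distribution \citep{Stuart}.

This paper asks how many combinations are needed.
The randomised misfit of \citet{Le} projects the $J$-dimensional residual onto $N$ random directions, and controls the relative error of the objective function with $N$ independent of $J$.
\citet[Section~4]{LST} set out to show that the posterior is preserved as well.
For bounded random directions they obtained a Hellinger error of order $N^{-1/2}$, and they posed the case of Gaussian directions as an open problem.
Their constant grows at least like $J^{3/2}$ and involves negative powers of the normalising constant, so the result does not reach the regime $N \ll J$ for which the method is intended.

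Other work on this question relies on additional structure.
Linear models with Gaussian priors admit optimal low-rank approximations \citep{Spantini} and Wasserstein error bounds for random projections \citep{Geppert}.
The dimension reductions of \citet{Zahm} and \citet{Baptista} apply to nonlinear models, given gradients and a logarithmic Sobolev inequality.
For generalised linear models, \citet{Huggins} accumulate in one pass all monomials of the covariates up to a chosen degree.
One-pass approximations within tractable families of measures are analysed by \citet{Lee} and \citet{Ohn}.
\citet{Bansal} study the information rate of a summary of the data alone, without compressing the forward model.
We know of no earlier bound on the number of projections that is independent of $J$ and valid for all priors and forward models.

We prove such a bound and show that it is optimal.
If $I$ denotes the mutual information between the unknown and the data, then every BIP with Gaussian noise can be replaced, up to an expected total variation error $\varepsilon$, by a BIP with the same prior and
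\[
	N = O\bigl( (1+I)^{2} / \varepsilon^{2} \bigr)
\]
observations.
The implied constant is absolute, and the forward model need only be measurable.
The compressed problem is updated as the observations arrive, and no observation is revisited.
The update is steered by the current \emph{approximate} posterior, and the main difficulty is to show that the errors so introduced do not accumulate, however long the data stream.
The order $I^{2}$ also suffices for smooth non-Gaussian observation models.

Several ingredients come from elsewhere.
\citet{PW} showed that plain sketching is suboptimal for least squares, and proposed keeping the linear term exact while sketching the quadratic term.
The control of filtering errors by mutual information goes back to \citet{Duncan}.
Random projections of adaptively chosen vectors were treated with martingales by \citet{Li}.
Sketches with infinitely divisible coefficients, including the decomposition of signed spectral measures, are due to \citet{PettieWang}.
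What we add is the choice of expansion points as quantiles of the compressed posterior, two ways of preventing a sketch from creating spurious modes, and an analysis that needs no hypothesis on the prior.

Section~\ref{sec:setup} fixes notation and settles the question of \citet{LST}.
Section~\ref{sec:main} contains the two constructions and the matching lower bound.
Section~\ref{sec:application} applies them to linear observations of a nonlinear model, and Section~\ref{sec:conclusions} discusses their limitations.
Proofs are collected in an appendix, which follows the references.

\section{Setup and notation}
\label{sec:setup}

\subsection{Distances between probability measures}

The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line, and $\norm{\cdot}$ is the Euclidean norm.
For probability measures on a standard Borel space $\UU$ we write
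\[
	\dtv(\mu,\nu) \defeq \sup_{E} |\mu(E) - \nu(E)|,
	\qquad
	\dhh(\mu,\nu)^{2} \defeq \frac{1}{2} \int \bigl( \sqrt{\rd\mu} - \sqrt{\rd\nu} \bigr)^{2} .
\]
In terms of the affinity $a = 1 - \dhh^{2}$, these distances satisfy
\begin{equation}
	\label{eq:lecam}
	\dhh^{2} \leq \dtv \leq \sqrt{1 - a^{2}} \leq \sqrt{2}\, \dhh .
\end{equation}

\subsection{Bayesian inverse problems with sequential data}
\label{ssec:bip}

Let $\XX \subseteq \R$ be a closed interval, and let $p(y \mid x)$, $x \in \XX$, be a jointly measurable family of strictly positive probability densities with respect to a $\sigma$-finite measure $\rd y$.
By \emph{Gaussian noise} we mean that $\XX = \R$ and that $p(\cdot \mid x)$ is the density of $\Normal(x,1)$.
A general positive-definite noise covariance reduces to this case by whitening.

The unknown $u^{\dagger}$ is drawn from a prior $\mu_{0}$ on $\UU$.
Observations $y_{j}$ and random seeds $\xi_{j}$ then appear in the order
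\[
	\xi_{0},\ y_{1},\ \xi_{1},\ \dots,\ y_{J},\ \xi_{J} .
\]
Each seed is independent of $u^{\dagger}$ and of everything that precedes it.
Let $\FF_{j}$ be the $\sigma$-algebra generated by this list up to $\xi_{j}$, and $\FF_{j}^{-}$ the one generated by the list up to $y_{j}$.
Given $u^{\dagger}$ and $\FF_{j-1}$, the observation $y_{j}$ has density $p(\cdot \mid G_{j}(u^{\dagger}))$, where $G_{j} \colon \UU \to \XX$ is the $j$th component of the forward model.
We allow $G_{j}$ to be random, provided that it is jointly measurable with respect to $\FF_{j-1}$ and $u$.
This covers adaptive design, including designs chosen with the help of the approximations constructed below.
The usual BIP is the case of a deterministic $G = (G_{1}, \dots, G_{J})$.

Put $\phi_{j}(x) \defeq - \log p(y_{j} \mid x)$.
The conditional law of $u^{\dagger}$ given either $\FF_{j}^{-}$ or $\FF_{j}$ is the posterior $\mu_{j}$, where
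\[
	\frac{\rd \mu_{j}}{\rd \mu_{0}}(u) = \frac{\exp(-\Phi_{j}(u))}{Z_{j}},
	\qquad
	\Phi_{j}(u) \defeq \sum_{l \leq j} \phi_{l}(G_{l}(u)) .
\]
The mutual information, or expected information gain, is
\[
	I \defeq \EE \bigl[ \mathrm{KL}(\mu_{J} \Vert \mu_{0}) \bigr] .
\]
Unless stated otherwise, $\EE$ averages over the unknown, the data and the seeds.

\subsection{The plain randomised misfit}

Consider Gaussian noise, a deterministic $G$ and fixed data $y \in \R^{J}$, and write $r(u) \defeq y - G(u)$.
With independent $\zeta_{1}, \dots, \zeta_{N} \sim \Normal(0, \Id_{J})$, the plain randomised misfit is
\[
	\Phi^{\mathrm{pl}}_{N}(u) \defeq \frac{1}{2N} \sum_{n=1}^{N} \langle \zeta_{n}, r(u) \rangle^{2} .
\]
Let $\mu^{\mathrm{pl}}_{N} \propto \exp(-\Phi^{\mathrm{pl}}_{N}) \mu_{0}$ be the corresponding random posterior.

\begin{proposition}
	\label{prop:plain}
	For every prior, every measurable $G$, every $y$ and every $N$,
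	\[
		c \iint \min \biggl\{ 1, \frac{\norm{G(u) - G(u')}^{2} \, \norm{r(u) + r(u')}^{2}}{N} \biggr\} \, \rd\mu_{J}(u) \, \rd\mu_{J}(u')
		\leq \EE_{\zeta} \bigl[ \dhh(\mu_{J}, \mu^{\mathrm{pl}}_{N})^{2} \bigr]
		\leq \frac{10}{Z_{J} N} .
	\]
\end{proposition}

The upper bound answers the question in Remark~4.2 of \citet{LST}, with no integrability hypothesis.
It is elementary, and is close in spirit to the stability estimates of \citet{Sprungk}.
The lower bound shows that this convergence is of little use for compression.
When the residuals are dominated by the noise, $\norm{r(u) + r(u')}^{2}$ is about $4J$.
If in addition $\norm{G(u) - G(u')}$ is at least of order one for typical posterior samples, then a small error forces $N \gg J$.
A different randomisation is therefore needed.

\section{Compression of Bayesian inverse problems}
\label{sec:main}

Call $a \in \R$ a \emph{central value} of $f \colon \UU \to \R$ under a probability measure $\pi$ if
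\[
	\pi(f \leq a) \geq \tfrac14 \quad \text{and} \quad \pi(f \geq a) \geq \tfrac14 .
\]
A median is always a central value.
The central values at step $j$ below may be chosen in any $\FF_{j}^{-}$-measurable way.
Both constructions expand $\phi_{j}$ about a central value $a_{j}$ of $G_{j}$, keep the sum of the linear terms exactly, and sketch the sum of the remainders.

\subsection{Quadratic potentials}
\label{ssec:quadratic}

Suppose that the noise is Gaussian, and let $L \defeq N/32$.
The state after $j$ observations consists of functions $g_{j} \colon \UU \to \R$ and $s_{j} \colon \UU \to \R^{N}$ and a number $c_{j}$, all of which vanish for $j = 0$.
It defines the \emph{compressed misfit} and the \emph{compressed posterior}
\begin{equation}
	\label{eq:compressed}
	\Phi_{j,N}(u) \defeq \frac{(g_{j}(u) - c_{j} - L)^{2}}{2L} + \frac{\norm{s_{j}(u)}^{2}}{2},
	\qquad
	\mu_{j,N} \propto \exp(-\Phi_{j,N}) \, \mu_{0} .
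\end{equation}
When $y_{j}$ arrives, the state is updated as follows.
\begin{compactenum}[(i)]
	\item Let $\pi_{j} \propto \exp(-\Phi_{j-1,N} - \phi_{j} \circ G_{j}) \, \mu_{0}$, and let $a_{j}$ be a central value of $G_{j}$ under $\pi_{j}$.
	\item Put $g_{j} \defeq g_{j-1} + (y_{j} - a_{j}) G_{j}$, and let $c_{j}$ be a central value of $g_{j}$ under $\pi_{j}$.
	\item Use the seed $\xi_{j}$ to draw $\sigma_{j} \sim \Normal(0, \Id_{N})$, and put $s_{j} \defeq s_{j-1} + N^{-1/2} (G_{j} - a_{j}) \sigma_{j}$.
\end{compactenum}
Thus $\Phi_{j,N}$ is the ordinary quadratic misfit of a BIP with $N+1$ synthetic observations, and each component of its forward model is a linear combination of $G_{1}, \dots, G_{j}$.

\begin{theorem}[Compression under Gaussian noise]
	\label{thm:gaussian}
	For every prior, every forward model as in Section~\ref{ssec:bip}, all $J$ and $N$, and every $(\FF_{j})$-stopping time $T \leq J$,
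	\[
		\EE \bigl[ \dtv(\mu_{T}, \mu_{T,N}) \bigr] \leq C \, \frac{1 + I}{\sqrt{N}} .
	\]
\end{theorem}

Stopping at the first time at which the error exceeds $\varepsilon$ gives a bound that is uniform in time:
\[
	\PP \Bigl( \max_{j \leq J} \dtv(\mu_{j}, \mu_{j,N}) > \varepsilon \Bigr) \leq \frac{C (1+I)}{\varepsilon \sqrt{N}} .
\]
The construction needs to know neither $I$ nor $J$.

Up to a constant, \eqref{eq:compressed} is the control-variate approximation $-g_{j} + \frac12 \norm{s_{j}}^{2}$ plus the damping term $(g_{j} - c_{j})^{2}/(2L)$.
The damping cannot simply be omitted.
If $G$ is the identity and $j > N$, then $g_{j}$ generically grows linearly along some line on which $s_{j}$ is constant.
An arbitrarily small component of the prior with polynomial tails then makes the undamped posterior improper.
In the proof, the damping offsets the tendency of the sketch to overweight points that are far from the truth but correlated with the noise.

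\begin{remark}
	\label{rmk:sampling}
	Central values require only crude sampling.
	By Hoeffding's inequality, the median of $n$ independent draws from any measure within total variation distance $1/8$ of $\pi_{j}$ fails to be central with probability at most $2 e^{-n/32}$.
	Hence $O(\log(2jN))$ draws at step $j$ add at most $N^{-1/2}$ to the expected error.
\end{remark}

\subsection{Non-quadratic potentials}
\label{ssec:general}

For other observation models the Taylor remainders are not quadratic, and their sum is not a squared norm.
It can still be recovered from linear combinations of the $G_{j}$ if the law of the coefficients is adapted to the likelihood.

\begin{assumption}
	\label{asmp:model}
	There is an $\alpha > 0$ such that the following hold.
	\begin{compactenum}[(a)]
		\item For all $x, x' \in \XX$, $\int \sqrt{p(y \mid x) p(y \mid x')} \, \rd y \leq \exp(-\alpha (x - x')^{2})$.
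		\item For every $y$, the function $x \mapsto -\log p(y \mid x)$ is twice continuously differentiable on $\XX$, with second derivative $\int_{\R} e^{\ri \omega x} \, m_{y}(\rd\omega)$.
		Here $m_{y}$ is a complex measure of total variation at most $1$ that depends measurably on $y$.
	\end{compactenum}
\end{assumption}

Gaussian noise satisfies the assumption with $\alpha = 1/8$ and $m_{y} = \delta_{0}$.
Any uniform bound on the total variation of $m_{y}$ can be reduced to $1$ by rescaling $x$.
On a compact interval such a bound holds whenever the second and third $x$-derivatives of $\log p$ are uniformly bounded, because a compactly supported Lipschitz function has an integrable Fourier transform.
The assumption therefore covers Bernoulli and Poisson observations with bounded natural parameter, and Student-$t$ noise with a bounded forward model.

Let $H \defeq \sqrt{N}/30$ and
\[
	\psi(\omega, h) \defeq \int_{0}^{h} (h - t) e^{\ri\omega t} \, \rd t = \frac{1 + \ri \omega h - e^{\ri \omega h}}{\omega^{2}},
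	\qquad \text{so that } |\psi(\omega,h)| \leq \frac{h^{2}}{2} .
\]
For a finite positive measure $m$, the function $h \mapsto \exp(-\int \psi(\omega,h) \, m(\rd\omega))$ is the characteristic function of a centred, infinitely divisible law $\mathcal{L}(m)$ with variance $m(\R)$ \citep[Theorem~28.1]{Billingsley}.
For measurable $f \colon \UU \to [0,\infty)$, let $\capped(f)$ be the probability measure with $\mu_{0}$-density $\min\{e^{H}, z f\}$, where $z > 0$ is chosen to normalise it.
By monotonicity in $z$, this measure does not depend on the choice.
If no such $z$ exists, put $\capped(f) \defeq \mu_{0}$.

The state now consists of $g_{j}$, $s_{j}$ and four further functions $s_{j,k} \colon \UU \to \R^{N}$, $0 \leq k \leq 3$, all of which vanish for $j = 0$.
With $E_{j,k} \defeq N^{-1} \sum_{n=1}^{N} \exp(\ri (s_{j,k})_{n})$, define
\[
	\Phi_{j,N} \defeq
	\begin{cases}
		- g_{j} - H \re \sum_{k=0}^{3} \ri^{k} \Log E_{j,k}, & \text{if } \norm{s_{j}}^{2} \leq H/2, \\
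		+\infty, & \text{otherwise,}
	\end{cases}
	\qquad
	\mu_{j,N} \defeq \capped \bigl( e^{-\Phi_{j,N}} \bigr) .
\]
Here $\Log$ is the principal logarithm, with $\Log 0 \defeq 0$.
The update is as follows.
\begin{compactenum}[(i)]
	\item Let $\pi_{j} \defeq \capped(\exp(-\Phi_{j-1,N} - \phi_{j} \circ G_{j}))$, and let $a_{j}$ be a central value of $G_{j}$ under $\pi_{j}$. Necessarily $a_{j} \in \XX$.
	\item Put $g_{j} \defeq g_{j-1} - \phi_{j}'(a_{j}) G_{j}$, and update $s_{j}$ as in Section~\ref{ssec:quadratic}.
	\item Write $e^{\ri \omega a_{j}} m_{y_{j}}(\rd\omega) = \sum_{k=0}^{3} \ri^{k} m_{j,k}(\rd\omega)$, where the positive measures $m_{j,k}$, each of mass at most $1$, come from the Jordan decompositions of the real and imaginary parts.
	Use $\xi_{j}$ to draw $\sigma_{j,k} \in \R^{N}$ with independent $\mathcal{L}(m_{j,k}/H)$ entries, and put $s_{j,k} \defeq s_{j-1,k} + (G_{j} - a_{j}) \sigma_{j,k}$.
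\end{compactenum}
Up to additive constants, the state consists of $5N+1$ linear combinations of $G_{1}, \dots, G_{j}$.

\begin{theorem}[Compression for smooth observation models]
	\label{thm:general}
	Suppose that Assumption~\ref{asmp:model} holds.
	For every prior, every forward model as in Section~\ref{ssec:bip}, all $J$ and $N$, and every $(\FF_{j})$-stopping time $T \leq J$,
	\[
		\EE \bigl[ \dhh(\mu_{T}, \mu_{T,N})^{2} \bigr] \leq C \, \frac{1 + I/\alpha}{\sqrt{N}} .
	\]
\end{theorem}

The Gaussian sketch $s_{j}$ now serves only to locate the region in which the empirical characteristic functions $E_{j,k}$ can be trusted.
The cap limits the weight of the few points at which it fails to do so.
For Gaussian noise, Theorem~\ref{thm:gaussian} is the stronger result, by \eqref{eq:lecam}.

\subsection{Optimality}

The next result applies to every linear compression, even one that is computed with full knowledge of the data and is followed by an arbitrary nonlinear reconstruction.

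\begin{theorem}[Lower bound for linear compressions]
	\label{thm:lower}
	For every $n \geq 1$ and $I_{0} > 0$ there is a BIP with Gaussian noise, deterministic $G$, $J = 2n$ and $I \leq I_{0}$ that has the following property.
	Let $\nu$ be a probability measure with $\mu_{0}$-density $f(\mathsf{A} G(u))$, where $\mathsf{A} \in \R^{n \times J}$ and $f \colon \R^{n} \to [0,\infty)$ may depend on the data and the seeds.
	Then
	\[
		\EE \bigl[ \dtv(\mu_{J}, \nu) \bigr] \geq \EE \bigl[ \dhh(\mu_{J}, \nu)^{2} \bigr] \geq c \min \biggl\{ 1, \frac{I_{0}}{\sqrt{n}} \biggr\} .
	\]
\end{theorem}

Our compressed posteriors have this form, with $n = N+1$ and $n = 5N+1$ respectively.
Hence, for $I_{0} \geq 1$, the minimax error of $n$-dimensional linear compression over Gaussian-noise problems with $I \leq I_{0}$ is of order $\min\{1, I_{0}/\sqrt{n}\}$, both in total variation and in squared Hellinger distance.

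\section{Application: linear observations of a nonlinear model}
\label{sec:application}

\subsection{Storage}

Suppose that $G_{j}(u) = \langle o_{j}, S(u) \rangle$, where $S \colon \UU \to \R^{d}$ is a nonlinear solution operator or feature map, and the vector $o_{j}$ arrives together with $y_{j}$.
The functions in the state are then affine in $S(u)$, so both constructions store $O(Nd)$ real numbers.
An evaluation of the compressed misfit costs one evaluation of $S$ and $O(Nd)$ further operations, whatever the value of $J$.

Under Gaussian noise one can instead store the exact sufficient statistics $\sum_{j} o_{j} o_{j}^{\top}$ and $\sum_{j} y_{j} o_{j}$.
For $I \geq 1$, the better of the two options achieves error $\varepsilon$ with $O(d \min\{d, I^{2}/\varepsilon^{2}\})$ real numbers.
Every summary, whether linear or not, needs that many bits.

\begin{proposition}
	\label{prop:bits}
	There is an absolute $\varepsilon_{0} > 0$ such that the following holds for all $d \geq 2$, $I_{0} \geq 1$ and $0 < \varepsilon \leq \varepsilon_{0}$.
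	Let $S$ be the identity on $\R^{d}$ and let the noise be Gaussian.
	There are a Gaussian prior and a finite family of designs $(o_{j})_{j \leq J}$, each with $I \leq I_{0}$, with this property:
	if a possibly randomised $b$-bit summary of $(o_{j}, y_{j})_{j \leq J}$ allows $\mu_{J}$ to be reconstructed with expected total variation error at most $\varepsilon$ for every design in the family, then
	\[
		b \geq c \, d \min \{ d, I_{0}^{2}/\varepsilon^{2} \} - 1 .
	\]
\end{proposition}

\subsection{Differential equations}

The mutual information is easy to bound in advance.
Suppose that the noise is Gaussian and that $\UU$ is partitioned into $n_{\delta}$ measurable cells, on each of which every $G_{j}$ varies by at most $\delta$.
The laws of the data at two points of one cell have relative entropy at most $J\delta^{2}/2$, so the argument of \citet{YangBarron} gives
\begin{equation}
	\label{eq:entropy}
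	I \leq \log n_{\delta} + J \delta^{2} / 2 .
\end{equation}
In the following examples the noise has standard deviation $\gamma \leq 1$ before whitening.

First let $u$ lie in the unit ball of $\R^{m}$ and determine the initial state and vector field of an ODE.
Suppose that the solution on $[0,t]$ is $e^{\lambda t}$-Lipschitz in $u$, and that its coordinates are observed at $J$ possibly adaptive times.
Taking $\delta = J^{-1/2}$ gives $I \leq m \log(1 + 4 e^{\lambda t} \sqrt{J}/\gamma) + 1/2$.
Hence
\[
	N = O \bigl( m^{2} (1 + \lambda t + \log(J/\gamma))^{2} / \varepsilon^{2} \bigr)
\]
synthetic observations suffice for error $\varepsilon$.
This is polynomial in $t$ even for chaotic dynamics, where the posterior can be highly multimodal.

Next let $u$ be an unknown coefficient in a PDE whose solutions lie in a bounded subset of the H\"older space $C^{\beta}([0,1]^{D})$.
Suppose that the observations are point values or averages of the solution.
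Then $\log n_{\delta} = O((\gamma\delta)^{-D/\beta})$, and optimising \eqref{eq:entropy} shows that
\[
	N = O \bigl( (J/\gamma^{2})^{2D/(2\beta + D)} / \varepsilon^{2} \bigr)
\]
suffices for every prior.
For fixed $\gamma$ and $\varepsilon$ this is $o(J)$ as soon as $\beta > D/2$.
No stability estimate for the inverse problem is required, and $u$ need not be identifiable.

\section{Concluding remarks}
\label{sec:conclusions}

The plain Gaussian randomised misfit yields a convergent posterior, but typically does not reduce the dimension of the data.
After recentring and damping, the number of projections is governed by the mutual information alone, and the order $I^{2}$ cannot be improved.
In the worst case, nonlinearity, adaptive design and the restriction to one pass cost only a constant factor.

The results have three limitations.
The errors are averaged over data generated by the model, so misspecified data are not covered.
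The constructions require approximate quantiles of the compressed posteriors, and the cost of obtaining them depends on the prior and the forward model.
Finally, the upper bounds on storage count real numbers, and we have not analysed rounding.
We also do not know whether the total variation rate of Theorem~\ref{thm:gaussian} can be attained under Assumption~\ref{asmp:model}.

\begin{thebibliography}{99}

\bibitem[Bansal et~al.(2026)]{Bansal}
V.~Bansal, P.~Sharma Poudel, and J.~G. Scott.
Intrinsic information rates of summaries in simulation-based inference, 2026. arXiv:2610.34703.

\bibitem[Baptista et~al.(2022)]{Baptista}
R.~Baptista, Y.~Marzouk, and O.~Zahm.
Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective, 2022. arXiv:2207.08670.

\bibitem[Billingsley(1995)]{Billingsley}
P.~Billingsley. \emph{Probability and Measure}. Wiley, third edition, 1995.

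\bibitem[Burkholder and Gundy(1970)]{BG}
D.~L. Burkholder and R.~F. Gundy.
Extrapolation and interpolation of quasi-linear operators on martingales. \emph{Acta Math.}, 124:249--304, 1970.

\bibitem[Devroye et~al.(2018)]{DMR}
L.~Devroye, A.~Mehrabian, and T.~Reddad.
The total variation distance between high-dimensional Gaussians with the same mean, 2018. arXiv:1810.08693.

\bibitem[Duncan(1970)]{Duncan}
T.~E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 19:215--220, 1970.

\bibitem[Geppert et~al.(2017)]{Geppert}
L.~N. Geppert, K.~Ickstadt, A.~Munteanu, J.~Quedenfeld, and C.~Sohler.
Random projections for Bayesian regression. \emph{Stat. Comput.}, 27:79--101, 2017.

\bibitem[Huggins et~al.(2017)]{Huggins}
J.~H. Huggins, R.~P. Adams, and T.~Broderick.
PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference, 2017. arXiv:1709.09216.

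\bibitem[Le et~al.(2017)]{Le}
E.~B. Le, A.~Myers, T.~Bui-Thanh, and Q.~P. Nguyen.
A data-scalable randomized misfit approach for solving large-scale PDE-constrained inverse problems. \emph{Inverse Probl.}, 33:065003, 2017.

\bibitem[Lee et~al.(2026)]{Lee}
J.~Lee, J.~Choi, D.~Kim, and M.~Chae.
Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification, 2026. arXiv:2604.27442.

\bibitem[Li(2024)]{Li}
Y.~Li. Probability tools for sequential random projection, 2024. arXiv:2402.14026.

\bibitem[Lie et~al.(2018)]{LST}
H.~C. Lie, T.~J. Sullivan, and A.~L. Teckentrup.
Random forward models and log-likelihoods in Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 6:1600--1629, 2018. arXiv:1712.05717.

\bibitem[Ohn(2026)]{Ohn}
I.~Ohn. Fast rates in Bayesian online learning with approximate posteriors, 2026. arXiv:2608.25706.

\bibitem[Pajor(1998)]{Pajor}
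A.~Pajor. Metric entropy of the Grassmann manifold. In \emph{Convex Geometric Analysis}, MSRI Publications 34, pages 181--188, 1998.

\bibitem[Pettie and Wang(2024)]{PettieWang}
S.~Pettie and D.~Wang.
A unified construction of streaming sketches via the L\'evy--Khintchine representation theorem, 2024. arXiv:2410.17426.

\bibitem[Pilanci and Wainwright(2016)]{PW}
M.~Pilanci and M.~J. Wainwright.
Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17(53):1--38, 2016.

\bibitem[Spantini et~al.(2015)]{Spantini}
A.~Spantini, A.~Solonen, T.~Cui, J.~Martin, L.~Tenorio, and Y.~Marzouk.
Optimal low-rank approximations of Bayesian linear inverse problems. \emph{SIAM J. Sci. Comput.}, 37:A2451--A2487, 2015.

\bibitem[Sprungk(2020)]{Sprungk}
B.~Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Probl.}, 36:055015, 2020.

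\bibitem[Stuart(2010)]{Stuart}
A.~M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.}, 19:451--559, 2010.

\bibitem[Yang and Barron(1999)]{YangBarron}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

\bibitem[Zahm et~al.(2022)]{Zahm}
O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk.
Certified dimension reduction in nonlinear Bayesian inverse problems. \emph{Math. Comp.}, 91:1789--1835, 2022.

\end{thebibliography}

\section*{Appendix: Proofs of Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Write $\Phi = \Phi_{J}$ and $\Phi' = \Phi_{N}^{\mathrm{pl}}$, and let $a$ be the affinity of the two posteriors.
Then $1 - a^{2}$ is the squared $L^{2}(\mu_{0})$ distance from the root density of $\mu_{J}$ to the line spanned by $e^{-\Phi'/2}$.
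Hence
\[
	\dhh(\mu_{J}, \mu_{N}^{\mathrm{pl}})^{2} \leq 1 - a^{2} \leq \frac{1}{Z_{J}} \int \bigl( e^{-\Phi/2} - e^{-\Phi'/2} \bigr)^{2} \, \rd\mu_{0} .
\]
At each $u$, $\Phi'$ has mean $\Phi$ and variance $2\Phi^{2}/N$.
The event $\{\Phi' < \Phi/2\}$ has probability at most $8/N$, and on it the integrand is at most $1$.
Off this event the integrand is at most $\frac14 e^{-\Phi/2} (\Phi - \Phi')^{2}$, whose mean is $\Phi^{2} e^{-\Phi/2}/(2N) \leq 2/N$.
This proves the upper bound.

For the lower bound, let $\ell \defeq \log (\rd\mu_{N}^{\mathrm{pl}} / \rd\mu_{J})$ and $\Delta \defeq \ell(u) - \ell(u')$.
Since $(1 - e^{t/2})^{2} \geq c \min\{1, t^{2}\}$,
\[
	\dhh(\mu_{J}, \mu_{N}^{\mathrm{pl}})^{2} \geq c \int \min\{1, \ell^{2}\} \, \rd\mu_{J} \geq c \iint \min\{1, \Delta^{2}\} \, \rd\mu_{J} \, \rd\mu_{J} .
\]
The normalising constants cancel in $\Delta$.
With $r_{\pm} = r(u) \pm r(u')$, the variable $-\Delta$ equals $(2N)^{-1} \sum_{n} \langle \zeta_{n}, r_{-} \rangle \langle \zeta_{n}, r_{+} \rangle$ minus its mean.
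Thus $\EE \Delta^{2} \geq \norm{r_{-}}^{2} \norm{r_{+}}^{2} / (4N)$.
Gaussian hypercontractivity for polynomials of degree two gives $\EE \Delta^{4} \leq 81 (\EE \Delta^{2})^{2}$.
The Paley--Zygmund inequality then yields $\EE \min\{1, \Delta^{2}\} \geq c \min\{1, \EE\Delta^{2}\}$.
\end{proof}

\subsection*{Lemmas common to both constructions}

In proving Theorems~\ref{thm:gaussian} and~\ref{thm:general} we may assume that $I < \infty$ and, since the distances are at most $1$, that $N \geq 10^{6}$.
We put $R \defeq \sqrt{N}$, so that $L = R^{2}/32$ and $H = R/30$.
A dagger denotes evaluation at $u^{\dagger}$.
Let $\HH_{j}$ and $\HH_{j}^{-}$ be the $\sigma$-algebras obtained by adjoining $u^{\dagger}$ to $\FF_{j}$ and $\FF_{j}^{-}$.
If $f \geq 0$ is an $\FF_{j}$-measurable random function on $\UU$, then
\begin{equation}
	\label{eq:bayes}
	\int f \, \rd\mu_{j} = \EE[f^{\dagger} \mid \FF_{j}] ,
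\end{equation}
and the same holds with $\FF_{j}^{-}$ in place of $\FF_{j}$.
We often use Ville's inequality: a non-negative supermartingale $M$ satisfies $\PP(\max_{j} M_{j} \geq x) \leq \EE M_{0} / x$.

Let $\iota_{j} \defeq \log(\rd\mu_{j}/\rd\mu_{0})$, so that $I = \EE \iota_{J}^{\dagger}$.
Put $\iota^{*} \defeq \max_{j \leq J} |\iota_{j}^{\dagger}|$, and let $v_{j}$ be the variance of $G_{j}$ under $\mu_{j}$.

\begin{lemma}
	\label{lem:information}
	Under Assumption~\ref{asmp:model}(a), $\EE \iota^{*} \leq 2I + 4$ and $\sum_{j \leq J} \EE v_{j} \leq I/(2\alpha)$.
\end{lemma}

\begin{proof}
Let $p_{j}(y) \defeq \int p(y \mid G_{j}) \, \rd\mu_{j-1}$ and $d_{j} \defeq \iota_{j} - \iota_{j-1}$, so that $e^{d_{j}(u)} = p(y_{j} \mid G_{j}(u)) / p_{j}(y_{j})$.
It follows that $\exp(-\iota_{j}^{\dagger})$ is an $(\HH_{j})$-martingale starting at $1$.
Ville's inequality gives $\EE \max_{j} (-\iota_{j}^{\dagger}) \leq 1$, and hence $\EE (\iota_{J}^{\dagger})_{+} \leq I + 1$.
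Once $\iota_{j}^{\dagger}$ has exceeded $x + 1$, the conditional probability that it subsequently falls by $1$ is at most $e^{-1}$.
Thus $\PP(\max_{j} \iota_{j}^{\dagger} > x+1) \leq 2 \PP(\iota_{J}^{\dagger} > x)$.
Integrating over $x > 0$ gives $\EE \max_{j} \iota_{j}^{\dagger} \leq 2I + 3$, which proves the first claim.

Let $u'$ be a conditionally independent copy of $u^{\dagger}$ given $\FF_{j}^{-}$, and put $x = G_{j}^{\dagger}$ and $x' = G_{j}(u')$.
Given $\FF_{j-1}$, the triple $(u^{\dagger}, u', y_{j})$ has density $p(y \mid x) p(y \mid x') / p_{j}(y)$ with respect to $\mu_{j-1} \otimes \mu_{j-1} \otimes \rd y$.
Therefore
\[
	\EE \exp \Bigl( \alpha (x - x')^{2} - \tfrac12 d_{j}^{\dagger} - \tfrac12 d_{j}(u') \Bigr)
	= \EE \iint e^{\alpha (x-x')^{2}} \int \sqrt{p(y \mid x) p(y \mid x')} \, \rd y \, \rd\mu_{j-1} \, \rd\mu_{j-1} \leq 1 .
\]
Since $t \leq e^{t} - 1$, we obtain $2 \alpha \EE v_{j} = \alpha \EE (x - x')^{2} \leq \EE d_{j}^{\dagger}$.
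Now sum over $j$.
\end{proof}

For either construction, define
\[
	h_{j}(u) \defeq G_{j}(u) - a_{j},
	\qquad
	V_{j}(u) \defeq \sum_{l \leq j} h_{l}(u)^{2},
	\qquad
	\nu_{j-1,j} \defeq \pi_{j},
	\qquad
	\nu_{j,j} \defeq \mu_{j,N} .
\]
Let $\tau$ be the first $j \geq 1$ with $\dtv(\mu_{j}, \pi_{j}) > 1/8$, and let $\tau = J+1$ if there is none.
Note that $\{j < \tau\} \in \FF_{j}^{-}$.
Put $V^{*} \defeq V_{\tau-1}^{\dagger}$.
The next lemma explains why the errors do not accumulate: before time $\tau$, the quality of the expansion points is controlled by the \emph{exact} posteriors.

\begin{lemma}
	\label{lem:feedback}
	Suppose that Assumption~\ref{asmp:model}(a) holds.
	\begin{compactenum}[(a)]
		\item $\EE V^{*} \leq 9 I / (2\alpha)$.
		\item Let $d$ stand for $\dtv$ or for $\dhh^{2}$.
		Suppose that $W, W' \geq 0$ are random variables such that, for all $j \leq J$ and all non-negative $l \in \{j-1, j\}$,
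		\begin{equation}
			\label{eq:domination}
			d(\mu_{j}, \nu_{l,j}) \leq \EE[W \mid \FF_{j}] + W' \quad \text{on } \{l < \tau\} .
		\end{equation}
		Then $\EE \, d(\mu_{T}, \mu_{T,N}) \leq 129 \, \EE[W + W']$ for every stopping time $T \leq J$.
	\end{compactenum}
\end{lemma}

\begin{proof}
(a) If $j < \tau$, then both $\mu_{j}(G_{j} \leq a_{j})$ and $\mu_{j}(G_{j} \geq a_{j})$ are at least $1/8$.
By Chebyshev's inequality, $a_{j}$ lies within $\sqrt{8 v_{j}}$ of the mean of $G_{j}$, so $\int h_{j}^{2} \, \rd\mu_{j} \leq 9 v_{j}$.
By \eqref{eq:bayes}, $\EE V^{*} = \sum_{j} \EE [\one_{j<\tau} \int h_{j}^{2} \, \rd\mu_{j}]$, and Lemma~\ref{lem:information} applies.

(b) On $\{\tau \leq J\}$ we have $d(\mu_{\tau}, \pi_{\tau}) \geq 1/128$, by \eqref{eq:lecam}.
Using \eqref{eq:domination} with $(l,j) = (\tau-1, \tau)$ and optional stopping, we get $\PP(\tau \leq J) \leq 128 \, \EE[W + W']$.
On $\{\tau > J\}$, use \eqref{eq:domination} with $l = j = T$.
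\end{proof}

Call a real random sequence $(h_{j})$ \emph{admissible} if each $h_{j}$ is $\HH_{j}^{-}$-measurable.
For such a sequence let $V_{j} \defeq \sum_{l \leq j} h_{l}^{2}$ and $s_{j} \defeq N^{-1/2} \sum_{l \leq j} h_{l} \sigma_{l}$, and define
\begin{gather*}
	Q_{j} \defeq \norm{s_{j}}^{2}, \qquad D_{j} \defeq V_{j} - Q_{j}, \qquad X_{j} \defeq \exp \bigl( D_{j}/2 - V_{j}^{2}/N \bigr), \\
	A_{j} \defeq \min \{ 1, |D_{j}| + V_{j}/R \} + (X_{j} - 2)_{+}, \qquad
	B_{j} \defeq \one_{V_{j} > R} \exp \bigl( \min\{V_{j}/4, L/2\} - Q_{j}/2 \bigr) .
\end{gather*}
We shall use the admissible sequences $h_{j}(u)$, for which these quantities become functions of $u$, and the \emph{stopped sequence} $h_{j}^{\dagger} \one_{j < \tau}$, for which $V_{J} = V^{*}$.

\begin{lemma}
	\label{lem:sketch}
	For every admissible sequence,
	\begin{compactenum}[(a)]
		\item $\EE \max_{j} Q_{j} \leq 4 \, \EE V_{J}$ and $\EE \max_{j} A_{j} \leq C (1 + \EE V_{J}) / R$;
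		\item $\EE \max_{j} (1 + V_{j})^{2} B_{j} \leq C e^{-R/10}$.
	\end{compactenum}
\end{lemma}

\begin{proof}
Recall that $\sigma_{j}$ is independent of $\HH_{j}^{-}$.
Below, $\sigma \sim \Normal(0, \Id_{N})$.

(a) We may assume that $\EE V_{J} < \infty$.
The first bound is Doob's $L^{2}$ inequality for the martingale $s_{j}$.
The process $D_{j}$ is also a martingale, and the conditional variance of its $j$th increment given $\HH_{j}^{-}$ is $(2 h_{j}^{4} + 4 h_{j}^{2} Q_{j-1})/N$.
The sum $\langle D \rangle$ of these variances is at most $2 (V_{J} + \max_{j} Q_{j})^{2} / N$.
The inequality $\EE \max_{j} |D_{j}| \leq C \, \EE \langle D \rangle^{1/2}$ of \citet{BG} therefore gives
\begin{equation}
	\label{eq:D}
	\EE \max_{j} |D_{j}| \leq C \, \EE V_{J} / R .
\end{equation}

It remains to treat $(X_{j} - 2)_{+}$.
For $v \geq 0$ and $s \in \R^{N}$ let $F(v,s) \defeq \exp(v - \norm{s}^{2} - 2v^{2}/N) + e^{-v}/N$.
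With $z = \norm{s}^{2} - 2v$, we have
\[
	\Bigl( \partial_{v} + \frac{1}{2N} \Delta_{s} \Bigr) F = \frac{e^{-v}}{N} \Bigl( 2 z e^{-z} e^{-2v^{2}/N} - 1 \Bigr) \leq 0 .
\]
Since $F$ and its derivatives are bounded, $t \mapsto \EE F(v + t, s + \sqrt{t/N} \sigma)$ is non-increasing.
Hence $F_{j} \defeq F(V_{j}, s_{j})$ is a supermartingale, with $F_{0} = 1 + 1/N$ and $F_{j} \geq X_{j}^{2}$.
Stopping it when it first reaches $x^{2} > 1$ gives
\[
	(x^{2} - 1) \, \PP \bigl( \max_{j} X_{j} \geq x \bigr) \leq \frac{1}{N} + \EE (1 - F_{J})_{+} .
\]
Moreover, $(1 - F_{J})_{+} \leq \min\{1, |D_{J}| + 2V_{J}^{2}/N\} \leq |D_{J}| + 2 V_{J}/R$.
Integrate over $x \geq 2$ and use \eqref{eq:D}.

(b) Let $w(t) \defeq \one_{t > R} (1+t)^{4} \exp(\min\{t/2, L\})$, which is non-decreasing, and let
\[
	\Theta(v,s) \defeq \int_{v}^{\infty} w(t) \, \EE \exp \bigl( - \norm{s + \sqrt{(t-v)/N} \, \sigma}^{2} \bigr) \, \rd t .
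\]
The quantity $\EE \Theta(v + h^{2}, s + h \sigma/\sqrt{N})$ is the same integral restricted to $t \geq v + h^{2}$.
Thus $\Theta(V_{j}, s_{j})$ is a non-negative supermartingale.
By Jensen's inequality,
\[
	\Theta(v,s) \geq w(v) \int_{v}^{\infty} e^{-\norm{s}^{2} - (t - v)} \, \rd t = w(v) e^{-\norm{s}^{2}},
\]
so $\Theta(V_{j}, s_{j})^{1/2} \geq (1+V_{j})^{2} B_{j}$.
Integrating Ville's inequality bounds the expectation in (b) by $2 \Theta(0,0)^{1/2}$, where
\[
	\Theta(0,0) = \int_{R}^{\infty} (1+t)^{4} e^{\min\{t/2, L\}} (1 + 2t/N)^{-N/2} \, \rd t .
\]
For $t \leq N/4$ we have $(1 + 2t/N)^{-N/2} \leq e^{-t + t^{2}/N} \leq e^{-3t/4}$, so this range contributes at most $C e^{-R/5}$.
For $t > N/4$ the integrand is at most $N^{4} e^{N/32} (1 + 2t/N)^{4 - N/2}$, so this range contributes at most $C N^{4} e^{N/32} (3/2)^{-N/2} \leq C e^{-R/5}$.
\end{proof}

\subsection*{Quadratic potentials}

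\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
We verify \eqref{eq:domination} for $d = \dtv$, with $\EE[W + W'] \leq C(1+I)/R$.
Here $\alpha = 1/8$.

\emph{Step 1: the likelihood ratio.}
Put $t_{j} \defeq g_{j} - c_{j}$.
Up to terms that do not depend on $u$, we have $\Phi_{j} = -t_{j} + V_{j}/2$ and $\Phi_{j,N} = -t_{j} + t_{j}^{2}/(2L) + Q_{j}/2$.
Hence there are random constants $\kappa_{j}$, with $\kappa_{0} = 0$, such that
\begin{equation}
	\label{eq:kappa}
	\iota_{j} + V_{j}/2 = t_{j} + \kappa_{j} .
\end{equation}
Also $\nu_{l,j} \propto \rho_{l} \, \mu_{j}$ for $l \in \{j-1, j\}$, where $\rho_{l} \defeq \exp(D_{l}/2 - t_{l}^{2}/(2L))$.
Normalising $\rho_{l}$ changes it in $L^{1}(\mu_{j})$ by at most $\int |\rho_{l} - 1| \, \rd\mu_{j}$, so
\begin{equation}
	\label{eq:tv}
	\dtv(\mu_{j}, \nu_{l,j}) \leq \int |\rho_{l} - 1| \, \rd\mu_{j} .
\end{equation}

\emph{Step 2: a pointwise bound.}
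We claim that
\begin{equation}
	\label{eq:pointwise}
	|\rho_{l} - 1| \leq 6 A_{l} + 4 |t_{l}| / R + e^{\kappa_{l} - \iota_{l}} B_{l} .
\end{equation}
Drop the index $l$.
First, $1 - \rho \leq \min\{1, |D|/2 + 16 t^{2}/N\} \leq A + 4|t|/R$.
To bound $\rho - 1$, note that $X \leq 2A$ whenever $|D| + V/R \geq 1$, and distinguish three cases.
\begin{compactitem}
	\item If $V \leq R$, then $\rho \leq e^{D/2} \leq e X$. This gives $\rho - 1 \leq A$ when $D \leq 1$, and $\rho \leq 6A$ when $D > 1$.
	\item If $V > R$ and $t \geq V/4$, then $t^{2}/(2L) \geq V^{2}/N$, so $\rho \leq X \leq 2A$.
	\item If $V > R$ and $t < V/4$, then $t - t^{2}/(2L) \leq \min\{V/4, L/2\}$. So $\rho \leq e^{V/2 - t} B = e^{\kappa - \iota} B$, by \eqref{eq:kappa}.
\end{compactitem}

\emph{Step 3: the first two terms.}
Let $K_{0} \defeq \iota^{*} + V^{*}$, $\kappa^{*} \defeq \max_{j < \tau} |\kappa_{j}|$ and $K \defeq K_{0} + \kappa^{*}$.
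By \eqref{eq:kappa} and the choice of $c_{j}$, the number $\kappa_{j}$ is a central value of $\iota_{j} + V_{j}/2$ under $\pi_{j}$.
Thus, for $x > 0$, on the event $\{j < \tau, \, |\kappa_{j}| > x\}$ we have
\[
	\tfrac18 \leq \mu_{j} \bigl( |\iota_{j} + V_{j}/2| > x \bigr) \leq \PP(K_{0} > x \mid \FF_{j}) .
\]
Ville's inequality for the martingale on the right gives $\PP(\kappa^{*} > x) \leq 8 \PP(K_{0} > x)$.
By Lemmas~\ref{lem:information} and~\ref{lem:feedback}(a), $\EE K \leq 9 \, \EE K_{0} \leq C(1 + I)$.
Equation \eqref{eq:kappa} also shows that $|t_{l}^{\dagger}| \leq K$ for $l < \tau$.
Set
\[
	W \defeq 6 \max_{l < \tau} A_{l}^{\dagger} + 4K/R .
\]
Lemma~\ref{lem:sketch}(a), applied to the stopped sequence, gives $\EE W \leq C(1+I)/R$.
By \eqref{eq:bayes}, on $\{l < \tau\}$ the first two terms of \eqref{eq:pointwise} have $\mu_{j}$-integral at most $\EE[W \mid \FF_{j}]$.

\emph{Step 4: the last term.}
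Let $\eta_{j} \defeq y_{j} - G_{j}^{\dagger}$, $\delta_{j}(u) \defeq G_{j}(u) - G_{j}^{\dagger}$ and $\Lambda_{j} \defeq \exp(\eta_{j} \delta_{j} - \delta_{j}^{2}/2)$.
Then $\iota_{j} - \iota_{j-1} = \log \Lambda_{j} + \iota_{j}^{\dagger} - \iota_{j-1}^{\dagger}$.
Put $\tilde{B}_{j} \defeq B_{j} \one_{V_{j}^{\dagger} \leq R}$ and
\[
	\Xi(u) \defeq \max_{j} B_{j}(u) + \max_{j \geq 1} \tilde{B}_{j-1}(u) \Lambda_{j}(u) .
\]
On $\{l < \tau, \, K \leq R/40\}$ we have $V_{l}^{\dagger} \leq R$.
Hence, for both $l = j$ and $l = j-1$,
\[
	\int e^{\kappa_{l} - \iota_{l}} B_{l} \, \rd\mu_{j} = e^{\kappa_{l}} \int e^{\iota_{j} - \iota_{l}} B_{l} \, \rd\mu_{0} \leq e^{\kappa^{*} + 2\iota^{*}} \int \Xi \, \rd\mu_{0} \leq e^{R/20} \int \Xi \, \rd\mu_{0} .
\]
Together with \eqref{eq:tv}, \eqref{eq:pointwise} and $\dtv \leq 1$, this proves \eqref{eq:domination} with
\[
	W' \defeq \one_{K > R/40} + e^{R/20} \int \Xi \, \rd\mu_{0} .
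\]

To bound $\EE W'$, fix $u$ and let $B^{*} \defeq \max_{j} (1 + V_{j})^{2} B_{j}$.
The variable $\eta_{j}$ is standard normal and independent of $\HH_{j-1}$, while $\delta_{j}$ and $\tilde{B}_{j-1}$ are $\HH_{j-1}$-measurable.
From $(\Lambda - 2)_{+} \leq \min\{\Lambda, (\Lambda-1)^{2}/4\}$ we get
\[
	\EE[(\Lambda_{j} - 2)_{+} \mid \HH_{j-1}] \leq \min \bigl\{ 1, (e^{\delta_{j}^{2}} - 1)/4 \bigr\} \leq \min\{1, \delta_{j}^{2}\} .
\]
With $n_{j} \defeq \sum_{l \leq j} \min\{1, \delta_{l}^{2}\}$, it follows that
\[
	\EE \, \Xi(u) \leq 3 \, \EE B^{*} + \EE \sum_{j} \tilde{B}_{j-1} (n_{j} - n_{j-1}) .
\]
If $\tilde{B}_{j} > 0$, then $V_{j}^{\dagger} \leq R < V_{j}$.
Since $\delta_{l} = h_{l} - h_{l}^{\dagger}$, this implies $n_{j} \leq 2 V_{j} + 2 V_{j}^{\dagger} \leq 4 V_{j}$.
Thus $\tilde{B}_{j} \leq 16 B^{*} (1 + n_{j})^{-2}$ in all cases.
The increments of $n_{j}$ are at most $1$, so
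\[
	\sum_{j} \frac{n_{j} - n_{j-1}}{(1 + n_{j-1})^{2}} \leq 2 \sum_{j} \Bigl( \frac{1}{1 + n_{j-1}} - \frac{1}{1 + n_{j}} \Bigr) \leq 2 .
\]
By Lemma~\ref{lem:sketch}(b), $\EE \, \Xi(u) \leq 35 \, \EE B^{*} \leq C e^{-R/10}$.
Therefore $\EE W' \leq 40 \, \EE K / R + C e^{-R/20} \leq C(1+I)/R$, and Lemma~\ref{lem:feedback}(b) completes the proof.
\end{proof}

\subsection*{Non-quadratic potentials}

For an admissible sequence $(h_{j})$, let $s_{j,k} \defeq \sum_{l \leq j} h_{l} \sigma_{l,k}$, define $E_{j,k}$ as in Section~\ref{ssec:general}, and put
\begin{gather*}
	\Psi_{j,k} \defeq \sum_{l \leq j} \int \psi(\omega, h_{l}) \, m_{l,k}(\rd\omega), \qquad
	M_{j,k} \defeq H \bigl( E_{j,k} \, e^{\Psi_{j,k}/H} - 1 \bigr), \\
	Y_{j} \defeq 16 \max \bigl\{ |\re M_{l,k}|, \, |\im M_{l,k}| : l \leq j, \ V_{l} \leq H, \ 0 \leq k \leq 3 \bigr\} .
\end{gather*}
Note that $|\Psi_{j,k}| \leq V_{j}/2$.

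\begin{lemma}
	\label{lem:levy}
	For every admissible sequence, $\PP(Y_{J} > H) \leq C e^{-2H}$ and $\EE[\cosh Y_{J} - 1] \leq C \, \EE V_{J} / H$.
\end{lemma}

\begin{proof}
Replacing $h_{j}$ by $h_{j} \one_{V_{j} \leq H}$ does not change $Y_{J}$, so we may assume that $V_{J} \leq H$.
By the choice of the law of $\sigma_{j,k}$,
\[
	M_{j,k} - M_{j-1,k} = \frac{H}{N} e^{\Psi_{j,k}/H} \sum_{n=1}^{N} e^{\ri (s_{j-1,k})_{n}} \Bigl( e^{\ri h_{j} (\sigma_{j,k})_{n}} - \EE \bigl[ e^{\ri h_{j} (\sigma_{j,k})_{n}} \bigm| \HH_{j}^{-} \bigr] \Bigr) .
\]
Given $\HH_{j}^{-}$, this is a sum of $N$ independent centred terms of modulus at most $2\sqrt{e} H/N \leq 1/32$.
The entries of $\sigma_{j,k}$ are centred with variance at most $1/H$, and $|e^{\ri t} - 1| \leq |t|$.
So the second moments of these terms sum to at most $e H h_{j}^{2}/N \leq h_{j}^{2}/(300H)$.

Let $U_{j}$ be any of the eight martingales $\re M_{j,k}$ and $\im M_{j,k}$.
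Since $e^{t} \leq 1 + t + t^{2}$ for $|t| \leq 1$, the process $\exp(\lambda U_{j} - \lambda^{2} V_{j}/(300H))$ is a supermartingale whenever $|\lambda| \leq 32$.
Taking $\lambda = \pm 32$ gives $\PP(\max_{j} |U_{j}| > H/16) \leq 2 e^{4 - 2H}$.
Taking $\lambda = \pm 16$ gives $\EE[e^{-V_{J}/H} \cosh(16 U_{J})] \leq 1$, and hence
\[
	\EE[\cosh(16 U_{J}) - 1] \leq e \, \EE \bigl[ 1 - e^{-V_{J}/H} \bigr] \leq e \, \EE V_{J} / H .
\]
Now $\cosh(16 U_{j}) - 1 = 2 \sinh^{2}(8 U_{j})$, and $|\sinh(8U_{j})|$ is a submartingale.
By Doob's $L^{2}$ inequality, the same bound holds for the maximum over $j$, up to a factor $4$.
Summing over the eight martingales proves both claims.
\end{proof}

\begin{lemma}
	\label{lem:cap}
	Let $\mu$ be a probability measure with $\mu_{0}$-density $q$, let $f \colon \UU \to [0,\infty)$ be measurable, and put $\tilde{q} \defeq \min\{e^{H}, f\}$.
	Then $\dhh(\mu, \capped(f))^{2} \leq C \epsilon^{2}$, where
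	\[
		\epsilon^{2} \defeq \int \Bigl( \bigl( \sqrt{q} - \sqrt{\tilde{q}} \bigr)^{2} + q \, \one_{q > e^{H}/8} \Bigr) \, \rd\mu_{0} .
	\]
\end{lemma}

\begin{proof}
We may assume that $\epsilon \leq 1/10$.
Then $|\int \tilde{q} \, \rd\mu_{0} - 1| \leq 3\epsilon$.
Let $E \defeq \{ \tilde{q} \leq e^{H}/2 \}$.
Outside $E$, either $q > e^{H}/8$ or $\sqrt{\tilde{q}} \geq 2\sqrt{q}$, so $\mu(E) \geq 1 - \epsilon^{2}$.
Thus $\int_{E} \tilde{q} \, \rd\mu_{0} \geq (\sqrt{1 - \epsilon^{2}} - \epsilon)^{2} \geq 1/2$.

Replacing $f$ by $(1 \pm 6\epsilon) f$ multiplies $\tilde{q}$ by $1 \pm 6\epsilon$ on $E$, and elsewhere changes it, if at all, in the same direction.
It therefore changes the integral by at least $3\epsilon$.
By continuity, some $z$ with $|z - 1| \leq 6\epsilon$ makes $q' \defeq \min\{e^{H}, zf\}$ a probability density.
We have $|\sqrt{q'} - \sqrt{\tilde{q}}| \leq 6 \epsilon \sqrt{\tilde{q}}$, and the triangle inequality in $L^{2}(\mu_{0})$ gives the claim.
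\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Taylor's formula about $a_{j}$ and Assumption~\ref{asmp:model}(b) show that $\Phi_{l} = -g_{l} + \sum_{k} \ri^{k} \Psi_{l,k}$, up to a term that does not depend on $u$.
Define
\[
	\Delta_{l} \defeq \re \sum_{k=0}^{3} \ri^{k} \bigl( \Psi_{l,k} + H \Log E_{l,k} \bigr) .
\]
Since $\capped(f)$ is unchanged when $f$ is multiplied by a positive constant, for $l \in \{j-1, j\}$ we have
\[
	\nu_{l,j} = \capped(f), \qquad \text{where } f \defeq q \, e^{\Delta_{l}} \one_{Q_{l} \leq H/2} \text{ and } q \defeq e^{\iota_{j}} .
\]

Suppose that $V_{l} \leq H$ and $Y_{l} \leq H$.
Then $|\Psi_{l,k}|/H \leq 1/2$ and $|M_{l,k}| \leq Y_{l}/8 \leq H/8$.
The principal logarithm therefore satisfies $\Psi_{l,k} + H \Log E_{l,k} = H \Log(1 + M_{l,k}/H)$, and the right-hand side has modulus at most $2|M_{l,k}|$.
Hence
\begin{equation}
	\label{eq:Delta}
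	|\Delta_{l}| \leq Y_{l} \quad \text{whenever } V_{l} \leq H \text{ and } Y_{l} \leq H .
\end{equation}

Define random subsets of $\UU$ by $\BB_{l} \defeq \{ Y_{l} > H \} \cup \{ V_{l} > H, \, Q_{l} \leq H/2 \}$ and $\BB \defeq \bigcup_{l \leq J} \BB_{l}$.
Fix $u$.
If $V_{l}(u) > H$ and $Q_{l}(u) \leq H/2$, then the admissible sequence $\sqrt{30} \, h_{j}(u)$ has $V_{l} > R$ and $Q_{l} \leq R/2$, and so has $B_{l} \geq 1$.
By Lemma~\ref{lem:sketch}(b), the probability that this happens for some $l$ is at most $C e^{-3H}$.
Together with Lemma~\ref{lem:levy}, this gives
\begin{equation}
	\label{eq:exceptional}
	\EE \, \mu_{0}(\BB) \leq C e^{-2H} .
\end{equation}

Let $\tilde{q} \defeq \min\{e^{H}, f\}$ and $\mathcal{E} \defeq (V_{l} + Q_{l} + |\iota_{j}|)/H + \cosh Y_{l} - 1$.
We claim that
\[
	\bigl( \sqrt{q} - \sqrt{\tilde{q}} \bigr)^{2} + q \, \one_{q > e^{H}/8} \leq 18 \, q \, \mathcal{E} + e^{H} \one_{\BB} .
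\]
There are four cases.
\begin{compactitem}
	\item On $\BB_{l}$, the left side is at most $2q + e^{H}$, and $\mathcal{E} \geq 1$.
	\item If $Q_{l} > H/2$, then $\tilde{q} = 0$, the left side is at most $2q$, and $\mathcal{E} \geq 1/2$.
	\item If $q > e^{H}/8$, then $\tilde{q} \leq 8q$, the left side is at most $9q$, and $\mathcal{E} \geq 1/2$.
	\item Otherwise \eqref{eq:Delta} applies and $\tilde{q}$ lies between $q$ and $q e^{\Delta_{l}}$. The left side is then at most $q (e^{Y_{l}/2} - 1)^{2} \leq 2 q (\cosh Y_{l} - 1)$.
\end{compactitem}
By Lemma~\ref{lem:cap} and \eqref{eq:bayes}, condition \eqref{eq:domination} holds for $d = \dhh^{2}$ with
\[
	W \defeq C \biggl( \frac{V^{*} + \max_{l < \tau} Q_{l}^{\dagger} + \iota^{*}}{H} + \cosh Y_{\tau-1}^{\dagger} - 1 \biggr),
	\qquad
	W' \defeq C e^{H} \mu_{0}(\BB) .
\]
Apply Lemmas~\ref{lem:sketch}(a) and~\ref{lem:levy} to the stopped sequence, and then use Lemmas~\ref{lem:information} and~\ref{lem:feedback}(a).
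This gives $\EE W \leq C(1 + I + I/\alpha)/H$, while \eqref{eq:exceptional} gives $\EE W' \leq C e^{-H}$.

Finally, the term $I$ can be absorbed into $I/\alpha$.
Indeed, Assumption~\ref{asmp:model}(b) gives $|\partial_{x}^{2} \log p| \leq 1$, so that
\[
	\sqrt{p(y \mid x) p(y \mid x')} \geq e^{-(x - x')^{2}/8} \, p \bigl( y \mid (x + x')/2 \bigr) .
\]
Hence $\alpha \leq 1/8$, unless $\XX$ is a single point, in which case $I = 0$.
Lemma~\ref{lem:feedback}(b) completes the proof.
\end{proof}

\subsection*{Lower bounds}

For Gaussian measures with arbitrary means and positive-definite covariances,
\begin{equation}
	\label{eq:dmr}
	\dtv \bigl( \Normal(m_{1}, \Sigma_{1}), \Normal(m_{2}, \Sigma_{2}) \bigr) \geq \frac{1}{200} \min \bigl\{ 1, \norm{\Sigma_{1}^{-1/2} \Sigma_{2} \Sigma_{1}^{-1/2} - \Id}_{\mathrm{F}} \bigr\} ,
\end{equation}
where $\norm{\cdot}_{\mathrm{F}}$ is the Frobenius norm.
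For equal means this holds with the constant $1/100$ \citep[Theorem~1.1]{DMR}.
The general case follows by passing to the difference of two independent samples, which removes the means and at most doubles the total variation distance.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G$ be the identity on $\UU = \R^{2n}$, and put $v \defeq n^{-1/2}$, $\theta \defeq \min\{1, I_{0}/\sqrt{n}\}$ and
\[
	\mu_{0} \defeq \theta \, \Normal(0, v \, \Id) + (1 - \theta) \, \delta_{0} .
\]
Then $I \leq \EE \, \mathrm{KL}(\Normal(u^{\dagger}, \Id) \Vert \Normal(0, \Id)) = \theta v n \leq I_{0}$.
The posterior is $\mu_{J} = w \mu' + (1 - w) \delta_{0}$, where $\EE w = \theta$ and $\mu'$ is Gaussian with covariance $v (1+v)^{-1} \Id$.

Similarly, $\nu = w' \nu' + (1 - w') \delta_{0}$, where the density of $\nu'$ with respect to $\Normal(0, v \, \Id)$ is a function of $\mathsf{A} u$.
(If $w' = 0$, take $\nu' = \Normal(0, v \, \Id)$.)
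The orthogonal projection of $\nu'$ onto an $n$-dimensional subspace of $\ker \mathsf{A}$ is therefore $\Normal(0, v \, \Id_{n})$.
Applying \eqref{eq:dmr} to the projections of $\mu'$ and $\nu'$ gives $\dtv(\mu', \nu') \geq \min\{1, v\sqrt{n}\}/200 = 1/200$.
By \eqref{eq:lecam}, the affinity $a$ of $\mu'$ and $\nu'$ satisfies $1 - a^{2} \geq 200^{-2}$.
By the Cauchy--Schwarz inequality,
\[
	1 - \dhh(\mu_{J}, \nu)^{2} = a \sqrt{w w'} + \sqrt{(1-w)(1-w')} \leq \sqrt{w a^{2} + 1 - w} \leq 1 - \frac{w (1 - a^{2})}{2} .
\]
Taking expectations gives $\EE [\dhh(\mu_{J}, \nu)^{2}] \geq \theta / 80000$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
We use Szarek's estimate for the metric entropy of the Grassmann manifold \citep{Pajor} in the following form.
There is an absolute $c_{0} \in (0,1)$ such that, for $1 \leq J \leq d/2$, there are at least $2^{J(d-J)}$ orthogonal projections of rank $J$ on $\R^{d}$ whose pairwise Frobenius distances are at least $c_{0} \sqrt{J}$.
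Put
\[
	\varepsilon_{0} \defeq \frac{c_{0}}{2000},
	\qquad
	J \defeq \biggl\lfloor \min \biggl\{ \frac{d}{2}, \Bigl( \frac{c_{0} I_{0}}{1000 \varepsilon} \Bigr)^{2} \biggr\} \biggr\rfloor \geq 1,
	\qquad
	v \defeq \frac{2000 \varepsilon}{c_{0} \sqrt{J}} \leq 1 .
\]
Take the prior $\Normal(0, v \, \Id_{d})$.
For each projection $P$ in the family, let the design be an orthonormal basis of the range of $P$.
Then $I = \frac{J}{2} \log(1 + v) \leq I_{0}$, and the posterior is Gaussian with covariance $v (\Id - \frac{v}{1+v} P) \preceq v \, \Id$.
By \eqref{eq:dmr}, whatever the data, posteriors belonging to different projections are at total variation distance at least
\[
	\frac{1}{200} \min \biggl\{ 1, \frac{v}{1+v} \, c_{0} \sqrt{J} \biggr\} \geq 5 \varepsilon .
\]
By Markov's inequality, the reconstruction is within $2\varepsilon$ of the true posterior with probability at least $1/2$, and in that case it identifies $P$.
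If $P$ is chosen uniformly from the family, then a $b$-bit message identifies it with probability at most $2^{b - J(d-J)}$.
Hence $b \geq J(d - J) - 1 \geq Jd/2 - 1$.
\end{proof}

\end{document}
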